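# Demixing Mixed Membership Models from Logarithmically Many Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mutual contamination model, one observes $M$ mixtures, with unknown weights, of $L$ unknown base distributions. The existing theory of demixing on general sample spaces requires $M\ge L$, together with a condition on the base distributions such as joint irreducibility. We show that approximate demixing needs neither when the weights are random, as in latent Dirichlet allocation. For arbitrary base distributions and uniformly distributed weights, $O(\epsilon^{-7}\log L)+\exp(O(\epsilon^{-2}))$ mixtures suffice to recover the class posterior, up to a permutation, with mean squared error $\epsilon$. This gives a nearly Bayes optimal classifier, and it recovers the base distributions when their overlap is bounded. We prove that a term logarithmic in $L$ and a term exponential in a power of $1/\epsilon$ are both necessary. We also give a finite sample algorithm that runs in polynomial time for fixed $\epsilon$.

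## 1 Introduction

A mutual contamination model (Blanchard and Scott, 2014) consists of unknown *base distributions* $P_1,\dots,P_L$ on a measurable space $\mathcal X$ and an unknown $M\times L$ stochastic *mixing matrix* $\Pi=(\pi_{i,j})$. Data are drawn from the *contaminated distributions*

$$\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M.$$

The *demixing* problem is to undo the mixing, up to a permutation of the classes. In a topic model the $P_j$ are topics and the $\tilde P_i$ are documents. In weakly supervised classification they are classes and unlabeled bags.

Katz-Samuels and Scott (2016) asked what makes demixing possible on an arbitrary sample space. Under their Maximality and Linearity requirements they found two necessary conditions. Each $P_j$ must be irreducible with respect to mixtures of the others, and linearly independent base distributions require $M\ge L$. They also showed that it suffices for $\Pi$ to have full column rank and for the $P_j$ to be *jointly irreducible*, meaning that every distribution in their span lies in their convex hull.

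Both conditions are restrictive. Joint irreducibility fails for three unit variance Gaussians with means $1,2,3$, since $P_1-P_2+P_3$ is a distribution. The rank condition requires a million different populations to learn a million classes.

We ask what can be learned when both conditions fail. We assume nothing about the base distributions. Instead we assume that the rows of $\Pi$ are drawn from a known symmetric Dirichlet law, as in latent Dirichlet allocation (Blei et al., 2003). The matrix itself remains unobserved. We measure error on average over the classes.

Our contributions are as follows. (i) For every fixed accuracy, $O(\log L)$ mixtures suffice to recover the class posterior and to approach the Bayes risk. (ii) This order is necessary under every law of $\Pi$, even if $\Pi$ is revealed and the base distributions are separable. (iii) On a vocabulary of $N$ words, we give a polynomial time algorithm that uses $O(N\log(NL))$ words in total. (iv) We prove a stability bound for mixtures of product measures in which neither the group size nor the constants depend on the number of components. In (i) and (iii), the accuracy and the Dirichlet parameter are held fixed.

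### 1.1 Notation

Throughout, $L\ge2$, $[n]=\{1,\dots,n\}$, and $\Delta_L$ is the probability simplex. Logarithms are natural. The letters $C,c$ denote positive universal constants whose values may change.

Let $\bar P=\frac1L\sum_jP_j$ and $\eta_j=dP_j/d(L\bar P)$. Thus $\eta(x)\in\Delta_L$ is the posterior of a uniform class $J$ given a draw $X=x$ from $P_J$. For $\hat\eta:\mathcal X\to\Delta_L$ and $h:\mathcal X\to[L]$, define

$$d(\hat\eta,\eta)=\min_\sigma\int\sum_j(\hat\eta_{\sigma(j)}-\eta_j)^2\,d\bar P,\qquad R(h)=\min_\sigma\frac1L\sum_jP_j(h\ne\sigma(j)),$$

where $\sigma$ ranges over permutations. The *top-$s$ Bayes risk* $R_s^*$ is the $\bar P$-average mass of $\eta(x)$ outside its $s$ largest entries. The Bayes risk is $R^*=R_1^*$.

## 2 Related Work

The closest work is Katz-Samuels and Scott (2016) and its extension by Katz-Samuels, Blanchard and Scott (2019). They obtain exact recovery for every mixing matrix of full column rank. Our recovery is approximate and our matrix is random, so our results do not conflict with their necessary conditions. Some assumption is unavoidable, since the Bayes classifier is in general not identifiable under unknown mixing (Bakshi and Maity, 2023).

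### 2.1 Demixing and Topic Models

Many guarantees assume *separability*, under which each class has a region of its own (Arora et al., 2012; Bonnet-Guerrini et al., 2026). Li et al. (2021) weaken this to a scattering condition, and Fan et al. (2026) obtain optimal rates for smooth densities. These results use at least as many mixtures as classes.

For Dirichlet weights, Anandkumar et al. (2012) recover linearly independent topics from low order moments. We use the cumulant form of their identity (Podosinnikova et al., 2015). Wang (2019) allows linearly dependent topics, with $L$ fixed and $M\to\infty$. We know of no earlier guarantee for arbitrary base distributions and unobserved weights with $M=o(L)$.

If one observes groups of draws from a common unknown class, then groups of size $2L-1$ are needed in the worst case for exact identification (Rabani et al., 2014; Vandermeulen and Scott, 2019). We reconstruct the law of certain groups whose size does not depend on $L$. We analyze them with the entropy chain rule, as in Barron (1987) and Raghavendra and Tan (2012).

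### 2.2 Sparse Recovery and Dictionary Learning

If $\Pi$ is known, the contaminated densities at $x$ form a linear sketch of $\eta(x)$, and logarithmically many measurements reveal its large entries (Charikar et al., 2002; Hsu et al., 2009). With $\Pi$ unknown, the problem is a form of dictionary learning. Our use of pairwise correlations to find points that share a class comes from Arora et al. (2014). Their work and that of Awasthi and Vijayaraghavan (2018) assume sparse coefficients with a prescribed form of randomness. Here the coefficients $\eta(x)$ are arbitrary.

## 3 Necessary Conditions

Both lower bounds hold when the $\tilde P_i$ are known exactly.

**Theorem 1.** *Let $\gamma\in(0,1/4)$, and let $\Pi$ have any law on the $M\times L$ stochastic matrices. Consider any procedure that maps $(\tilde P_1,\dots,\tilde P_M,\Pi)$ to a classifier $\hat h$. There are separable base distributions on a finite set, not depending on the realization of $\Pi$, such that*

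$$R^*\le2\gamma,\qquad \mathbb ER(\hat h)\ge1-2\gamma-\frac{M\log(1/\gamma)+2}{\log L}.$$

*Sketch.* Give each word geometrically decaying weights on a random sequence of classes, as in Do Ba et al. (2010). Its vector of observed probabilities then has a self-similar law on $\mathbb R^M$. Such a vector carries at most $M\log(1/\gamma)$ nats about the leading class; compare Feng and Hu (2009).

Thus, with $o(\log L)$ mixtures, a nearly noiseless problem can force an error near one. The second bound concerns the dependence on the accuracy.

**Theorem 2.** *Let $L\ge6$ and $M\le c2^L$, and let the rows of $\Pi$ be independent and uniform on $\Delta_L$. For every estimator $\hat\eta$ based on $\tilde P_1,\dots,\tilde P_M$, there are base distributions on $\{0,1\}$ with $\mathbb E\,d(\hat\eta,\eta)\ge cL^{-3}$.*

*Sketch.* We use moment matching. Two interlacing sets of Chebyshev nodes give laws for $\tilde P_i$ that are exponentially close.

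Hence error $\epsilon$ can require $\exp(c\epsilon^{-1/3})$ mixtures. Complete proofs of all results are in the Appendix.

## 4 Sufficient Conditions

Our only condition concerns the mixing matrix.

**(D)** The base distributions are fixed, and the rows of $\Pi$ are independent $\mathrm{Dirichlet}(a,\dots,a)$ vectors. The learner knows $L$ and $a\in[1/L,1]$.

The case $a=1$ is the uniform law on stochastic matrices. Smaller values of $a$ give sparser mixtures. The following is our main result.

**Theorem 3.** *Let $P_1,\dots,P_L$ be arbitrary distributions on an arbitrary measurable space, and let $\epsilon\in(0,1/2]$. Suppose that **(D)** holds and*

$$aM\ge C\epsilon^{-7}\log L+\exp(C\epsilon^{-2}).\tag{1}$$

*Then the algorithm LogDemix of Section 5, applied to $\tilde P_1,\dots,\tilde P_M$, returns $\hat\eta$ with $\mathbb E\,d(\hat\eta,\eta)\le\epsilon$.*

Let $\hat h=\arg\max_j\hat\eta_j$ and $\check P=\frac1M\sum_i\tilde P_i$. Let $\hat P_j$ be the distribution proportional to $\hat\eta_j\check P$, or $\check P$ if that measure is zero.

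**Corollary 1.** *Under the hypotheses of Theorem 3, $\mathbb ER(\hat h)\le R^*+\sqrt{2\epsilon}$. Moreover, for every $s\in[L]$,*

$$\mathbb E\min_\sigma\frac1L\sum_j\mathrm{TV}(P_j,\hat P_{\sigma(j)})\le2R_s^*+3\sqrt{s\epsilon}.$$

By Theorem 1 and Corollary 1, for fixed $a$ the number of mixtures needed to come within a small fixed distance of the Bayes risk is $\Theta(\log L)$.

Entries of $\eta$ outside the largest $s$ are at most $1/(s+1)$, so $R_s^*\le H(J\mid X)/\log(s+1)$. Whenever the conditional entropy is bounded, $O(\log L)$ mixtures therefore recover the base distributions to any fixed accuracy. An example is the family of unit variance Gaussians with means $1,\dots,L$.

The Dirichlet form is not essential.

**Proposition 1.** *Let $\pi_{i,j}=\xi_{i,j}/\sum_l\xi_{i,l}$, with a uniform row if the sum vanishes. Suppose the $\xi_{i,j}$ are i.i.d. from a known, bounded, nonnegative law with mean one and with all even cumulants nonzero. Then the conclusion of Theorem 3 holds, for a modified algorithm, whenever $L\ge L_0$ and $M\ge C_0\epsilon^{-7}\log L+M_0$. Here $C_0$ depends only on the law, and $L_0,M_0$ depend only on the law and $\epsilon$.*

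The uniform law on $\{0,2\}$ qualifies. In that case each bag is an equal mixture of a random set of classes, which is a partial label model with the labels withheld.

## 5 Population Case

### 5.1 Background

The algorithm first constructs a reference measure $\nu$ on a set $\mathcal X_0\subseteq\mathcal X$. In the population case, $\mathcal X_0=\mathcal X$. With high probability, the densities $f_j=dP_j/d\nu$ on $\mathcal X_0$ will satisfy

**(N)** $\quad f_j\ge0,\qquad\sum_jf_j\le1,\qquad\int f_j\,d\nu\le1,\qquad\nu(\mathcal X_0)\le2L.$

Fix such a $\nu$. Norms of functions are $L^2(\nu)$ norms unless marked otherwise. Define

$$T_r(x_1,\dots,x_r)=\sum_j\prod_{l=1}^rf_j(x_l),\qquad U_r(x_1,\dots,x_r)=\sum_j\prod_{l=1}^rf_j(x_l)^2.$$

Thus $U_r$ is $T_{2r}$ with every argument repeated.

Let $\xi_1,\dots,\xi_L$ be independent $\mathrm{Gamma}(a,1)$ variables. Put $Z=\sum_j\xi_jf_j$, $Y_i=d\tilde P_i/d\nu$ and $A=La$. The normalized vector $\xi/\sum_j\xi_j$ is Dirichlet and is independent of $\sum_j\xi_j$. For nonempty $B\subseteq[r]$, it follows that

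$$\mu_B:=\mathbb E\prod_{l\in B}Z(x_l)=A^{(|B|)}\,\mathbb E\prod_{l\in B}Y_i(x_l),\tag{2}$$

where $A^{(q)}=A(A+1)\cdots(A+q-1)$. The $r$th cumulant of $\xi_j$ is $a(r-1)!$, and cumulants add over independent summands. Hence

$$a(r-1)!\,T_r(x_1,\dots,x_r)=\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}\mu_B,\tag{3}$$

where $\mathcal B$ ranges over partitions of $[r]$.

Given $b$ mixtures, we estimate $\mu_B$ by the sample version of the right side of (2), clipped to $[0,|B|!]$. Substituting in (3) defines $\hat T_r$.

**Lemma 1.** *Under **(D)** and **(N)**, $\mathbb E(\hat T_r-T_r)^2\le r^{Cr}/(ab)$ at every point, for every $r\ge2$.*

### 5.2 Thinned Groups

The function $T_r/L$ is the density of $r$ draws from one random class. Pointwise estimates of $T_r$ do not control this law in total variation, because a class may have much of its mass where $f_j$ is tiny. We therefore keep a draw $x$ from $P_j$ only with probability $f_j(x)$.

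Let $Q_j=f_j^2\nu$ and $m_j=\|f_j\|^2\le1$. Complete $Q_j$ to a distribution $\bar Q_j$ by putting mass $1-m_j$ on an erasure symbol $\perp$. A *thinned group* consists of $k\ge3$ independent draws from $\bar Q_J$, where $J$ is uniform. If the unerased entries of $\omega$ are $x_1,\dots,x_r$, in order, its density with respect to $(\nu+\delta_\perp)^k$ is

$$\rho(\omega)=\frac1L\sum_j(1-m_j)^{k-r}\prod_{l=1}^rf_j(x_l)^2.\tag{4}$$

Any probability density $\rho'$ on this space defines a law $\Lambda(\rho')$ on $L^2(\nu)$ as follows. Draw the first $k-1$ coordinates $w$ from $\rho'$, and return the function $x\mapsto\sqrt{\rho'(x\mid w)}$ on $\mathcal X_0$. Let $\lambda_f=\frac1L\sum_j\delta_{f_j}$, and let $W_2$ denote the quadratic Wasserstein distance.

**Proposition 2.** *Under **(N)**, every probability density $\rho'$ satisfies*

$$W_2^2(\lambda_f,\Lambda(\rho'))\le\frac{4(1+\log k)}k+6\|\rho'-\rho\|_1.$$

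*Sketch.* The entropy of $J$ is $\log L$. The first unerased draw reduces it to $O(\log k)$ on average, because thinning favors points where the class is prominent. The later draws share this remaining information, so a typical one adds little.

### 5.3 The LogDemix Algorithm

Expanding (4) expresses $\rho$ through integrals of the $U_r$. Direct estimation of these integrals would multiply the error in Lemma 1 by powers of $L$. We avoid this by integrating only over a neighborhood of the first unerased point. Finding the neighborhoods uses only $T_2$.

**Algorithm LogDemix.** Set $k=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$ and $\theta=k^{-3}$. Divide the mixtures into three batches of size $m=\lfloor M/3\rfloor$.

1. Let $\nu=\frac{2L}m\sum_i\tilde P_i$, summing over the first batch.

2. Divide the second batch into $\lceil8\log(4L/\theta)\rceil$ equal parts, discarding any remainder. Compute $\hat T_2$ on each part, and let $\hat K$ be the pointwise median. Put $\mathcal N(x)=\{y:\hat K(x,y)\ge2\theta\}$. If $\nu(\mathcal N(x))>2/\theta$, replace $\mathcal N(x)$ by the empty set.

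3. For $r\le k$, compute $\hat T_{2r}$, and hence $\hat U_r$, from the third batch. If $\omega$ has unerased entries $x_1,\dots,x_r$ with $r\ge1$, set
$$\tilde\rho(\omega)=\frac{\mathbf 1\{x_2,\dots,x_r\in\mathcal N(x_1)\}}L\sum_{t=0}^{k-r}(-1)^t\binom{k-r}t\int_{\mathcal N(x_1)^t}\hat U_{r+t}(x_1,\dots,x_r,y)\,d\nu^t(y).\tag{5}$$
Define $\tilde\rho(\perp,\dots,\perp)$ so that $\int\tilde\rho=1$. Let $\hat\rho=\tilde\rho_+/\int\tilde\rho_+$.

4. Choose $g_1,\dots,g_L\in L^2(\nu)$ minimizing $W_2^2(\lambda_g,\Lambda(\hat\rho))$ to within $1/k$, where $\lambda_g=\frac1L\sum_j\delta_{g_j}$.

5. Return $\hat\eta(x)$, the Euclidean projection of $2(g_1(x),\dots,g_L(x))$ onto $\Delta_L$.

With a suitable choice of constants, (1) implies

$$am\ge Ck^6\log L+k^{Ck}.\tag{6}$$

**Proposition 3.** *Assume **(D)** and (6). Conditionally on any first batch for which **(N)** holds, $\mathbb E\|\hat\rho-\rho\|_1\le28/k$.*

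Propositions 2 and 3 show that $\lambda_g$ is close to $\lambda_f$. Both are uniform on $L$ atoms, so an optimal coupling between them supplies the permutation in Theorem 3.

## 6 Estimation

Suppose that $\mathcal X=[N]$ with $N\ge2$, and that we observe $n$ independent draws from each $\tilde P_i$. On a general space one may use any fixed partition into $N$ cells. The guarantee then refers to the posterior given the cell.

We make two changes to LogDemix.

* Let $\hat p$ be the pooled empirical distribution of the first batch. Take $\mathcal X_0=\{x:\hat p(x)\ge1/(kN)\}$ and $\nu=2L\hat p$ on $\mathcal X_0$. The output off $\mathcal X_0$ is arbitrary.
* Cut every other sample into $2k$ blocks of size $n_0=\lfloor n/(2k)\rfloor$. In (2), replace $Y_i(x_l)$ by the relative frequency of $x_l$ in block $l$, divided by $\nu(x_l)$.

**Theorem 4.** *Suppose that **(D)** and (1) hold, and that*

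$$n\ge C\epsilon^{-3}(aN+1),\qquad nM\ge C\epsilon^{-4}N\log N.\tag{7}$$

*Then the modified algorithm satisfies $\mathbb E\,d(\hat\eta,\eta)\le\epsilon$. If (1) and (7) hold with $\epsilon^5$ in place of $\epsilon$, a randomized algorithm attains error $\epsilon$ in $\mathrm{poly}(M,n,L)\,N^{\mathrm{poly}(1/\epsilon)}$ arithmetic operations.*

*Sketch.* The block frequencies are unbiased and have small enough variance for Lemma 1 to persist. For the running time, we replace Step 4 by a random partition of the atoms of $\Lambda(\hat\rho)$.

For fixed $a$ and $\epsilon$, the total sample size is $O(N\log(NL))$, although the model has $L(N-1)$ parameters.

## 7 Discussion

The number of mixtures needed for demixing depends strongly on the goal. Exact linear recovery of linearly independent base distributions needs $L$ of them. With random weights, nearly optimal classification needs $\Theta(\log L)$ and no irreducibility.

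Our guarantee is an average over classes, so a small fraction of the classes may be lost. The constants are far from practical, and we have not determined the best exponents of $1/\epsilon$. Theorem 2 concerns the posterior, and it leaves open whether classification alone admits a polynomial dependence on $1/\epsilon$. It is also open whether the law of the weights can be left unknown.

## 8 Appendix

### 8.1 Necessary Conditions

**Proof of Theorem 1.** Let $J_0,J_1,\dots$ be independent and uniform on $[L]$, and put

$$u=(1-\gamma)\sum_{t\ge0}\gamma^te_{J_t}\in\Delta_L,$$

where the $e_j$ are the standard basis vectors. Fix $\Pi$ and let $z=\Pi u\in[0,1]^M$.

*Step 1: $I(J_0;z)\le M\log(1/\gamma)$.* Let $V$ be independent and uniform on $[0,1]^M$, and let $\mathsf h(t)$ be the differential entropy of $z+tV$. We have $z=(1-\gamma)\Pi e_{J_0}+\gamma z'$, where $z'$ is a copy of $z$ independent of $J_0$. Therefore

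$$I(J_0;z+tV)=\mathsf h(t)-\mathsf h(t/\gamma)+M\log(1/\gamma).$$

Sum this over $t=\gamma,\dots,\gamma^q$. Since $\mathsf h(\gamma^q)\le M\log2$ and $\mathsf h(1)\ge0$, the sum is at most $M\log2+qM\log(1/\gamma)$. Hence $\liminf_qI(J_0;z+\gamma^qV)\le M\log(1/\gamma)$. The claim follows because mutual information is lower semicontinuous under weak convergence.

By Fano's inequality, every guess of $J_0$ from $(\Pi,z)$ succeeds with probability at most

$$\phi=\frac{M\log(1/\gamma)+\log2}{\log L}.$$

*Step 2: the base distributions.* Take independent copies $u(x)$, $x\in[N]$, independent of $\Pi$. The sample space consists of $[N]$, one private point for each class, and one common point. Let $P_j$ put mass $(1-2\gamma)Lu_j(x)/N$ on each $x\in[N]$, mass $\gamma$ on its private point, and the remainder on the common point.

Call the construction *valid* if all remainders are nonnegative. By the law of large numbers, this has probability tending to one as $N\to\infty$. A valid construction is separable, and its Bayes accuracy is at least $\gamma+(1-2\gamma)(1-\gamma)\ge1-2\gamma$.

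*Step 3: the risk.* The input to the procedure is a function of $\Pi$ and the vectors $z(x)=\Pi u(x)$, since the mass at the common point is determined by the other masses. Extend the procedure arbitrarily to inputs that are not distributions. Because $u_j(x)\le\gamma$ for $j\ne J_0(x)$, a valid construction satisfies

$$1-R(\hat h)\le2\gamma+\frac1L+\max_\sigma\frac1N\sum_{x\in[N]}\mathbf 1\{\hat h(x)=\sigma(J_0(x))\}.$$

Given $\Pi$ and all the $z(x)$, the variables $J_0(x)$ are independent. By Step 1 and Hoeffding's maximal inequality, the last term has expectation at most $\phi+\sqrt{\log(L!)/(2N)}$.

Finally, $1/L+\log2/\log L<2/\log L$. For large $N$, the asserted bound thus holds on average over valid constructions, and so it holds for one of them. ∎

**Proof of Theorem 2.** For $\varphi\in\{0,\pi\}$, let $t_j^\varphi=\cos((2\pi j+\varphi)/L)$ and $P_j^\varphi(\{1\})=(1+t_j^\varphi)/2$. In both models $\bar P$ is uniform, and the posterior entries are $(1\pm t_j^\varphi)/L$.

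A constant fraction of the $t_j^0$ lie in $[-3/4,3/4]$. Each of these is at distance at least $c/L$ from every $t_l^\pi$, because the arccosines are respectively even and odd multiples of $\pi/L$. Hence $d(\eta^0,\eta^\pi)\ge cL^{-3}$. Since $\sqrt d$ obeys the triangle inequality, Le Cam's two point bound reduces the theorem to showing that the two laws of $\tilde P_1$ are within $C2^{-L}$ in total variation.

We may generate $\tilde P_1$ as a function of $(\sum_j\xi_j,\sum_j\xi_jt_j^\varphi)$, with independent standard exponential $\xi_j$. The characteristic function of this pair at $(s,u)$ is $1/G_\varphi$, where

$$G_\varphi=\prod_j(\alpha-\beta t_j^\varphi),\qquad\alpha=1-is,\quad\beta=iu.$$

Let $w_\pm$ be the roots of $w^2-\alpha w+\beta^2/4$, with $|w_+|\ge|w_-|$. The Chebyshev polynomial $\mathsf T_L$ satisfies $\prod_j(y-t_j^\varphi)=2^{1-L}(\mathsf T_L(y)-\cos\varphi)$. Thus

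$$G_\varphi=w_+^L+w_-^L-2(\beta/2)^L\cos\varphi.$$

It follows that $|G_0-G_\pi|=4(|u|/2)^L$ and $G_0G_\pi=(w_+^L-w_-^L)^2$.

Put $v=\max(|s|,|u|)$. The parallelogram law, applied to square roots of $w_\pm$, and the triangle inequality give

$$|w_+|+|w_-|=\tfrac12(|\alpha+\beta|+|\alpha-\beta|)\ge\sqrt{1+v^2}.$$

Since $4|w_+w_-|=u^2$, we also have $|w_+|-|w_-|\ge1$. With $y=(1+\sqrt{1+v^2})/2$, this yields $|w_+|\ge y$ and $|w_+^L-w_-^L|\ge y^{L-1}$. Now $v^2/4=y(y-1)$ and $(y-1)/y^3\le\min(4/27,y^{-2})$. Hence, for $L\ge6$,

$$\Big|\frac1{G_0}-\frac1{G_\pi}\Big|\le4y^2\Big(\frac{y-1}{y^3}\Big)^{L/2}\le4y^{-4}(4/27)^{L/2-3}.$$

The right side is integrable over $\mathbb R^2$. By Fourier inversion, the difference of the two laws has a density bounded by $C(4/27)^{L/2}$. Each law puts mass at least $1-e^{-L}$ on the triangle $\{(p,q):|q|\le p\le4L\}$, which has area $16L^2$. Their total variation distance is therefore at most $C2^{-L}$. ∎

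### 8.2 General Lemmas

**Proof of Lemma 1.** We prove a form that also covers Section 6. Allow $Y_i(x_l)$ to be replaced by nonnegative variables $Y_{i,l}$ that are independent across mixtures. Suppose that, given the row $\pi_i$, they are independent across $l$ and satisfy

$$\mathbb E[Y_{i,l}\mid\pi_i]=Y_i(x_l),\qquad\mathbb E[Y_{i,l}^2\mid\pi_i]\le Y_i(x_l)^2+Y_i(x_l)/A.\tag{8}$$

Since $\sum_jf_j\le1$, the Hölder and Minkowski inequalities bound every mixed moment of $Z$ of order $q\ge1$ by $\mathbb E\xi_1^q\le a\,q!$. In particular $\mu_B\in[0,|B|!]$, so clipping cannot increase the error. By (2) and $A^q\le A^{(q)}$, the same bound holds for mixed moments of $AY_i$.

Let $q=|B|$. Since $A\ge1$, we have $A^{(q)}\le q!A^q$, and so

$$\mathbb E\Big(A^{(q)}\prod_{l\in B}Y_{i,l}\Big)^2\le(q!)^2\,\mathbb E\prod_{l\in B}\big((AY_i(x_l))^2+AY_i(x_l)\big)\le a\,(q!)^22^q(2q)!.$$

The unclipped estimate of $\mu_B$ is unbiased. Each estimate thus has root mean squared error at most $r^{Cr}\sqrt{a/b}$.

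The right side of (3) has at most $r^r$ terms. On the clipping range, each is Lipschitz in each of its at most $r$ factors, with constant at most $(r!)^2$. Applying Minkowski's inequality and dividing by $a(r-1)!$ proves the lemma. ∎

**Proof of Proposition 2.** Let $X_1,\dots,X_k$ be a thinned group from class $J$. Write $X_{\le t}$ for its first $t$ entries, and let $\tau$ be the first unerased position, with $\tau=\infty$ if there is none. Define

$$F_t=\sqrt{\mathbb E[f_J^2\mid X_{\le t}]},\qquad e_t=\mathbb E\big\|f_J-\mathbb E[f_J\mid X_{\le t}]\big\|^2.$$

The law of $F_{k-1}$ is $\Lambda(\rho)$. Let $H_t$ be the entropy of the posterior of $J$ given $X_{\le t}$, regarded as a random variable.

*Step 1: the entropy after one unerased draw.* Since $\sum_jf_j\le1$, Gibbs' inequality gives

$$\mathbb E[\mathbf 1_{\tau\le k}H_\tau]\le\mathbb E[\mathbf 1_{\tau\le k}\log(1/f_J(X_\tau))].$$

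Given $J=j$ and $\tau\le k$, the point $X_\tau$ has density $f_j^2/m_j$. The conditional mean of $1/f_j(X_\tau)$ is thus at most $1/m_j$. Also $\Pr(\tau\le k\mid J=j)\le\min(1,km_j)$. By Jensen's inequality and $k\ge3$,

$$\mathbb E[\mathbf 1_{\tau\le k}H_\tau]\le\sup_{0<v\le1}\min(1,kv)\log(1/v)=\log k.$$

*Step 2: the later draws.* Given $X_{\le t}$, the mean of $H_t-H_{t+1}$ equals the mean Kullback–Leibler divergence of $\bar Q_J$ from the conditional law of $X_{t+1}$. That law has density $F_t^2$ on $\mathcal X_0$. Using $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$ and telescoping,

$$\sum_{t=0}^{k-1}\mathbb E\big[\mathbf 1_{\tau\le t}\|f_J-F_t\|^2\big]\le\sum_{t=0}^{k-1}\mathbb E[\mathbf 1_{\tau\le t}(H_t-H_{t+1})]\le\log k.$$

For the times before $\tau$,

$$\sum_{t=0}^{k-1}\mathbb E\big[\mathbf 1_{\tau>t}\|f_J\|^2\big]=\sum_{t=0}^{k-1}\mathbb E[m_J(1-m_J)^t]\le1.$$

The conditional mean is at least as accurate as the estimator $\mathbf 1_{\tau\le t}F_t$, so $\sum_{t<k}e_t\le1+\log k$. The sequence $e_t$ is nonincreasing, and hence $e_{k-1}\le(1+\log k)/k$.

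If $V\ge0$ and $s=\sqrt{\mathbb EV^2}$, then $\mathbb E(V-s)^2=2s(s-\mathbb EV)\le2\operatorname{Var}V$. Applying this conditionally at each point gives

$$W_2^2(\lambda_f,\Lambda(\rho))\le\mathbb E\|f_J-F_{k-1}\|^2\le\frac{2(1+\log k)}k.$$

*Step 3: perturbation.* Let $\delta=\|\rho-\rho'\|_1$, and couple the first $k-1$ coordinates under $\rho$ and $\rho'$ maximally. They differ with probability at most $\delta/2$. The returned functions are nonnegative with norm at most one, so this event contributes at most $\delta$ to the expected squared distance.

Since $(\sqrt p-\sqrt q)^2\le|p-q|$, the complementary event contributes at most

$$\int\min(\rho(w),\rho'(w))\,\|\rho(\cdot\mid w)-\rho'(\cdot\mid w)\|_1\,dw\le2\delta.$$

Thus $W_2^2(\Lambda(\rho),\Lambda(\rho'))\le3\delta$. The triangle inequality completes the proof. ∎

### 8.3 The LogDemix Algorithm

**Proof of Proposition 3.**

*Step 1: the neighborhoods.* Write $K=T_2$. Condition **(N)** implies

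$$K\le1,\qquad U_2\le K^2,\qquad\int K(x,y)\,d\nu(y)\le1,\qquad\iint K\,d\nu^2\le L.$$

By (6), each part of the second batch has at least $C/(a\theta^2)$ mixtures. By Lemma 1, its estimate of $K(x,y)$ errs by more than $\theta$ with probability at most $1/4$. Hoeffding's inequality then gives, for every pair,

$$\Pr(|\hat K(x,y)-K(x,y)|>\theta)\le\frac\theta{4L}.$$

The set $\{y:K(x,y)\ge\theta\}$ has measure at most $1/\theta$. So $\mathcal N(x)$ is emptied only if $\hat K(x,\cdot)$ errs by more than $\theta$ on a set of measure at least $1/\theta$. By Markov's inequality, this has probability at most $\theta^2/2$.

Consequently, $K(x,y)\ge3\theta$ implies $\Pr(y\notin\mathcal N(x))\le\theta$. For the other pairs, $U_2\le3\theta K$. Combining the two cases,

$$\mathbb E\iint_{y\notin\mathcal N(x)}U_2(x,y)\,d\nu^2\le3\theta L.\tag{9}$$

*Step 2: the localization error.* Let $\rho^\circ$ be (5) with $U$ in place of $\hat U$. By the binomial theorem,

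$$\rho^\circ(\omega)=\frac{\mathbf 1\{x_2,\dots,x_r\in\mathcal N(x_1)\}}L\sum_j\big(1-Q_j(\mathcal N(x_1))\big)^{k-r}\prod_{l=1}^rf_j(x_l)^2.$$

Let $\bar Q_j^x$ be obtained from $\bar Q_j$ by moving the mass of $\mathcal X_0\setminus\mathcal N(x)$ to $\perp$. Fix $j$, the position of the first unerased entry, and its value $x$. As functions of the other entries, the $j$th terms of $\rho$ and $\rho^\circ$ are $f_j(x)^2/L$ times the densities of $\bar Q_j^{\otimes(k-1)}$ and $(\bar Q_j^x)^{\otimes(k-1)}$. Both are restricted to the event that the earlier entries are erased.

The $L^1$ distance between these product laws is at most $2kQ_j(\mathcal X_0\setminus\mathcal N(x))$. Let $\Omega$ be the set of groups with an unerased entry. Summing over $j$ and the $k$ positions, integrating over $x$, and using (9), we get

$$\mathbb E\int_\Omega|\rho-\rho^\circ|\le\frac{2k^2}L\cdot3\theta L=\frac6k.$$

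*Step 3: the estimation error.* The third batch is independent of the neighborhoods. By Lemma 1, $\mathbb E|\hat U_q-U_q|\le k^{Ck}/\sqrt{am}$ pointwise for $q\le k$. The set of $q$-tuples whose later entries lie in the neighborhood of the first has measure at most $2L(2/\theta)^{q-1}$. Since $\sum_{r,t}\binom kr\binom{k-r}t=3^k$, (6) gives

$$\mathbb E\int_\Omega|\tilde\rho-\rho^\circ|\le2\cdot3^k(2k^3)^k\frac{k^{Ck}}{\sqrt{am}}\le\frac1k.$$

Thus $\mathbb E\int_\Omega|\tilde\rho-\rho|\le7/k$. Including the fully erased group at most doubles this error. Taking the positive part does not increase it, and normalizing at most doubles it again. ∎

**Proof of Theorem 3.** We have $\nu=2\sum_jc_jP_j$, where $c_j$ is the average of $L\pi_{i,j}$ over the first batch. In the Gamma representation, $L\pi_{i,j}=\mathbb E[\xi_j/a\mid\pi_i]$. By Jensen's inequality, the Chernoff bounds for Gamma variables apply to $c_j$ and give

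$$\Pr(|c_j-1|>t)\le2e^{-amt^2/4},\qquad0<t\le1.$$

By (6), with probability at least $1-1/k$, every $c_j$ is within $1/(4k)$ of one. In that case

$$\Big|\frac{d\nu}{d(2L\bar P)}-1\Big|\le\frac1k\ \text{ on }\mathcal X_0,\qquad\bar P(\mathcal X\setminus\mathcal X_0)\le\frac2k.\tag{10}$$

The second statement is trivial here and is included for use in Section 8.4. It follows from (10) that **(N)** holds, and that on $\mathcal X_0$ we have $\bar P\le\nu/L$ and $\|2f(x)-\eta(x)\|_2\le2/k$.

Condition on such a first batch, and write $\hat\lambda=\Lambda(\hat\rho)$. Propositions 2 and 3 give $\mathbb EW_2^2(\lambda_f,\hat\lambda)\le C(\log k)/k$. Since $f$ is a candidate in Step 4,

$$W_2^2(\lambda_f,\lambda_g)\le4W_2^2(\lambda_f,\hat\lambda)+2/k.$$

Every doubly stochastic matrix is a convex combination of permutation matrices, so the left side equals $\min_\sigma\frac1L\sum_j\|f_j-g_{\sigma(j)}\|^2$. Projection onto $\Delta_L$ commutes with permutations and does not increase the distance to $\eta(x)$. Squared distances within $\Delta_L$ are at most $2$. Hence

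$$d(\hat\eta,\eta)\le8W_2^2(\lambda_f,\lambda_g)+8/k^2+4/k.\tag{11}$$

The event that (10) fails contributes $O(1/k)$. Thus $\mathbb E\,d(\hat\eta,\eta)\le C(\log k)/k$, which is at most $\epsilon$ for our choice of $k$. ∎

**Proof of Corollary 1.** Relabel $\hat\eta$ by the permutation attaining $d(\hat\eta,\eta)$. Pointwise, $\max_j\eta_j-\eta_{\hat h}\le\sqrt2\,\|\eta-\hat\eta\|_2$. Integration and Jensen's inequality give the first claim.

For a distribution $P$ and a finite measure $Q$, the total variation distance from $P$ to the normalization of $Q$ is at most $\|P-Q\|_1$. Taking $Q=L\hat\eta_j\check P$ gives

$$\frac1L\sum_j\mathrm{TV}(P_j,\hat P_j)\le\int\|\eta-\hat\eta\|_1\,d\bar P+\|\bar P-\check P\|_1.$$

We have $\|\eta-\hat\eta\|_1=2\sum_j(\eta_j-\hat\eta_j)_+$. Separating the $s$ largest entries of $\eta$ bounds the expected integral by $2\sqrt{s\epsilon}+2R_s^*$. Since $\operatorname{Var}(L\pi_{i,j})\le1/a$, the last term has expectation at most $(aM)^{-1/2}\le\sqrt\epsilon$. ∎

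**Proof of Proposition 1.** Suppose that $\xi_j\in[0,\beta]$, and put $\bar\xi=\frac1L\sum_j\xi_j$ and $Z=\sum_j\xi_jf_j$. In the estimator, replace $A^{(q)}$ by $L^q$, the clipping range by $[0,\beta^q]$, and $a(r-1)!$ by the $r$th cumulant of $\xi_1$. The algorithm uses only even $r$, so the last replacement is legitimate.

The event $|\bar\xi-1|\le1/2$ fails with probability at most $2e^{-L/(2\beta^2)}$. On this event $LY_i=Z/\bar\xi$, and always $LY_i\le L$. Also $\mathbb E|\bar\xi-1|\le\beta/\sqrt L$. Products of at most $r$ values of $LY_i$ therefore have bounded second moments, and their means are within $O(L^{-1/2})$ of the corresponding $\mu_B$. The proof of Lemma 1 now gives

$$\mathbb E(\hat T_r-T_r)^2\le C_r(1/b+1/L),$$

where $C_r$ depends only on $r$ and the law. For large enough $C_0,L_0,M_0$, this supplies both uses of Lemma 1 in Proposition 3.

The same event shows that $\mathbb E\exp(L\pi_{i,j}/(2\beta^2))$ is bounded uniformly in $L$. By symmetry, $\mathbb E[L\pi_{i,j}]=1$. Bernstein's inequality therefore gives (10) with probability at least $1-1/k$. The rest of the proof of Theorem 3 is unchanged. ∎

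### 8.4 Estimation

We first give an efficient substitute for Step 4. It uses the random partition of Calinescu et al. (2005), with the analysis by volume growth found in Mendel and Naor (2007).

**Lemma 2.** *Assume **(N)**. Let $\hat\lambda$ be a finitely supported law on nonnegative functions of norm at most one, and let $D\in(0,1/2]$. From $\hat\lambda$, $L$ and $D$, a randomized polynomial time procedure finds $g_1,\dots,g_L$ with*

$$\mathbb EW_2^2(\lambda_f,\lambda_g)\le C\big(D^2+D^{-8}W_2^2(\lambda_f,\hat\lambda)\big).$$

*Proof.* Draw $t$ uniformly from $[D,2D]$. Order the atoms of $\hat\lambda$ by weighted sampling without replacement. Assign each atom of norm at most $t+6D$ to the center $0$. Assign every other atom to the first atom within distance $t$ of it. If a center $z$ receives mass $p_z$, output $\mathrm{round}(Lp_z)$ copies of $z$. Then delete outputs or add zeros to obtain exactly $L$ functions.

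Use an optimal coupling to write $\hat\lambda=\frac1L\sum_j\hat\lambda_j$, with $\hat\lambda_j$ coupled to $f_j$. Put $\delta=D^4$. Let $B_j$ be the set of atoms within distance $\delta$ of $f_j$, and let $\beta_j=1-\hat\lambda_j(B_j)$. Markov's inequality gives

$$\sum_j\beta_j\le LD^{-8}W_2^2(\lambda_f,\hat\lambda).$$

Call $j$ *whole* if $\beta_j\le1/2$ and all of $B_j$ is assigned to one center. We bound the number $E$ of indices that are not whole.

Suppose $\beta_j\le1/2$. If $\|f_j\|\le6D$, then $j$ is whole. Otherwise, the cell of $0$ splits $B_j$ with probability at most $2\delta/D$. If that cell misses $B_j$, then $j$ is whole provided that the first atom within $t+\delta$ of $f_j$ is in fact within $t-\delta$.

Let $V_j(r)=L\hat\lambda\{h:\|h-f_j\|\le r\}$. Given $t$, this last condition fails with probability

$$1-\frac{V_j(t-\delta)}{V_j(t+\delta)}\le\log\frac{V_j(t+\delta)}{V_j(t-\delta)}.$$

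Since $V_j(\delta)\ge1/2$, the average over $t$ is at most $(2\delta/D)\log(2V_j(3D))$.

By Cauchy–Schwarz and **(N)**, every $h\in L^2(\nu)$ satisfies

$$\sum_j\langle f_j,h\rangle^2\le\sum_j\int f_jh^2\,d\nu\le\|h\|^2.$$

If $\|f_j\|>6D$ and $\|f_j-h\|\le3D$, then $\langle f_j,h\rangle\ge(27D^2+\|h\|^2)/2\ge D\|h\|>0$. So each $h$ is this close to at most $D^{-2}$ such $f_j$. The sum of $V_j(3D)$ over indices with $\|f_j\|>6D$ is therefore at most $L/D^2$. Jensen's inequality gives

$$\mathbb EE\le2\sum_j\beta_j+2LD^3\big(1+\log(1+2D^{-2})\big)\le2\sum_j\beta_j+CLD^2.$$

Let $n_z$ count the whole indices assigned to $z$. Then $\sum_z|Lp_z-n_z|\le E+2\sum_j\beta_j$. Rounding at most doubles each summand, and the number of deleted outputs is at most the sum after rounding. Thus all but $C(E+\sum_j\beta_j)$ indices can be matched to distinct copies of their own centers. Each such center is within $9D$ of $f_j$. Every remaining pair has squared distance at most $2$, and the bound follows. ∎

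**Proof of Theorem 4.** Let $p$ be the average of the $\tilde P_i$ in the first batch. As in Theorem 3, $|p-\bar P|\le\bar P/(4k)$ with probability at least $1-1/k$.

Given $\Pi$, the count $nm\hat p(x)$ is a sum of independent Bernoulli variables, with total mean $nm\,p(x)$. Conditions (1) and (7) imply $nm\ge Ck^3N\log(kN)$. By Bernstein's inequality and a union bound, with probability at least $1-1/k$,

$$|\hat p(x)-p(x)|\le\frac1{4k}\max\Big(p(x),\frac1{kN}\Big)\qquad\text{for all }x.$$

On these two events, $|\hat p(x)/\bar P(x)-1|\le1/k$ for $x\in\mathcal X_0$, and $\bar P(x)\le2/(kN)$ for $x\notin\mathcal X_0$. So (10) holds.

Given $\pi_i$, the block estimates are independent and unbiased. The variance of the estimate of $Y_i(x)$ is at most $Y_i(x)/(n_0\nu(x))$. On $\mathcal X_0$ we have $\nu(x)\ge2L/(kN)$, and (7) gives $n_0\ge kaN$. Hence $n_0\nu(x)\ge A$, which proves (8). Lemma 1 therefore holds for $r\le2k$, and the proofs of Proposition 3 and Theorem 3 apply unchanged.

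For the last claim, run Steps 1–3 with $c\epsilon^5$ in place of $\epsilon$. They take $\mathrm{poly}(M,n,L)(kN)^{O(k)}$ operations and produce a law $\Lambda(\hat\rho)$ with at most $(N+1)^{k-1}$ atoms. Replace Step 4 by Lemma 2 with $D=c'\sqrt\epsilon$. Choosing first $c'$ and then $c$ small enough, (11) gives expected error at most $\epsilon$. ∎
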